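# Variance Reduction at √d Gradients per Sample: Nearly Matching Bounds for Well-Conditioned Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Langevin methods aim to sample a posterior as well as the full-gradient diffusion while reading few data points. We determine how far this is possible for well-conditioned posteriors. Suppose the negative log posterior is an average of $N$ smooth terms on $\mathbb R^d$, the posterior satisfies a log-Sobolev inequality with condition number $\kappa$, and a point in its bulk is known. After a one-time cost of $\tilde O(N+\kappa^3d)$ single-datum gradients, our sampler produces nearly exact independent samples at $\tilde O(\kappa^2\sqrt d)$ gradients each. Its main idea is to rotate stale gradients into alignment with the current ones. We also prove a lower bound for all adaptive samplers that return nonnegatively weighted points, with unlimited memory and computation. If $d$ exceeds a fixed power of the logarithm of the budget, an effective sample costs $\tilde\Omega(\min\{N,\kappa\sqrt d+\kappa^2\})$ evaluations, even for strongly log-concave posteriors. In this regime, for fixed $\kappa\ge2$, $N\ge\sqrt d$ and a budget $Q$ that covers the one-time cost, the minimax mean squared error over bounded Lipschitz test functions is $\sqrt d/Q$ up to logarithmic factors. Throughout, cost counts evaluations of the data terms and not arithmetic.

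## 1 Introduction

Bayesian inference on a large dataset is expensive because each evaluation of the posterior involves every observation. Stochastic gradient Langevin dynamics (SGLD) [2] uses a minibatch instead, and pays for it with gradient noise. Dubey et al. [1] reduced this noise by adapting SVRG [3] and SAGA [4] from optimization. Their aim was to combine the convergence of full-gradient Langevin dynamics with the cheap iterations of SGLD.

Many guarantees have followed: [5] gives Wasserstein bounds for the algorithms of [1]; [6] treats targets satisfying a log-Sobolev inequality; [7] and [8] obtain high accuracy, together giving $\tilde O(N+\kappa\sqrt{Nd})$ gradient evaluations for a strongly log-concave target. These results price the first sample. Monte Carlo estimation needs many samples, so its error is governed by the price of each further one.

Fixed control variates make that price independent of $N$ [9, 10, 11]. Under smoothness alone, however, the best such bounds we know are linear in $d$. Existing negative results concern particular algorithms [12], chains with prescribed control variates [13], or noisy oracles that cannot revisit a data point [14]. Meanwhile, $d^{o(1)}$ *full* gradients suffice to sample a well-conditioned log-concave target to constant accuracy [15]. It was therefore unclear whether subsampling must cost any power of the dimension.

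We show that it must, and that the power is one half. The algorithm rests on a geometric observation. As the parameter moves through the posterior, the $N$ individual gradients may change completely, but their pairwise inner products change little. A stale set of gradients is thus close to a rotated copy of the current set, and about $\sqrt d$ data points reveal enough of the rotation.

**Main Contributions:** We give a sampler, Align-LD, for smooth finite sums satisfying a log-Sobolev inequality. Started in the bulk of the posterior, and after a one-time setup, it needs $\tilde O(\kappa^2\sqrt d)$ gradient evaluations per independent sample. We prove that, when $d$ is at least polylogarithmic in the budget, every sampler returning nonnegatively weighted points needs $\tilde\Omega(\min\{N,\kappa\sqrt d+\kappa^2\})$ evaluations per effective sample, whatever it precomputes. The bounds match up to logarithms for fixed $\kappa$ and $N\ge\sqrt d$. They do not match when both $\kappa$ and $d$ grow polynomially.

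## 2 Preliminaries

For data $x_1,\dots,x_N$, put $f_i(\theta)=-N\log p(x_i|\theta)-\log p(\theta)$. The posterior is
$$\rho\propto e^{-U},\qquad U=\operatorname{avg}_if_i,\qquad \operatorname{avg}_i:=\tfrac1N\textstyle\sum_{i=1}^N .$$
It is the stationary law of the diffusion
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$
The condition number $\kappa$ is the smoothness constant of the $f_i$ divided by the log-Sobolev constant of $\rho$ (see Section 4). We rescale $\theta$ so that the latter equals one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mu(\phi)=\int\phi\,d\mu$. The letters $C,c$ denote positive absolute constants, and tildes hide powers of logarithms.

A *sampler with budget $Q$* is a randomized algorithm that adaptively makes at most $Q$ queries $(i,\theta)$, each answered by $f_i(\theta)$ and $\nabla f_i(\theta)$. All other computation is free. It returns a probability measure $\hat\mu$, that is, finitely many points with nonnegative weights.

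As in [1], we measure the mean squared error (MSE) of $\hat\phi=\hat\mu(\phi)$ as an estimate of $\bar\phi=\rho(\phi)$. The sampler does not see the test function $\phi$. Its worst-case error on a class of instances is
$$\mathcal E=\sup_{(f_i)}\ \sup_{\phi\text{ smooth},\ |\phi|\le1,\ |\nabla\phi|\le1}\mathbb E(\hat\phi-\bar\phi)^2 .$$
Since $M$ independent samples give $\mathcal E\le1/M$, we call $1/\mathcal E$ the effective sample size. The MSE bounds of [1] decay at best as $Q^{-2/3}$.

The following result shows how gradient noise enters the best available guarantee. We use it only for comparison.

**Theorem 1.** *[8] Let $U$ be $1$-strongly convex and $\kappa$-smooth. Suppose unbiased gradient estimates $g$ satisfy $\mathbb E\exp(|g-\nabla U|/\varsigma)\le2$. From an initial law whose log $\chi^2$-divergence from $\rho$ is polynomially bounded, $\tilde O(\kappa\sqrt d+\varsigma^2)$ such estimates yield a sample within $\varepsilon$ of $\rho$ in total variation, with polylogarithmic dependence on $1/\varepsilon$.*

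For the estimate $\nabla f_i(\theta)-\nabla f_i(\theta_0)+\nabla U(\theta_0)$ with a fixed anchor $\theta_0$, the noise level in the bulk of $\rho$ can be $\kappa\sqrt d$. The term $\varsigma^2$ is then $\kappa^2d$. This is the term we reduce.

## 3 Aligned Variance Reduction for Langevin Dynamics

The sampler has three parts. The first absorbs minibatch noise into the injected Gaussian noise. The second reshapes the minibatch noise so that it can be absorbed cheaply. The third applies both at every time scale. An integer $\ell$, fixed in (3), controls all failure probabilities.

### 3.1 Absorbing the minibatch noise

Up to scaling, a Langevin step is a draw from $\mathcal N(\bar r,I)$, where $\bar r=\operatorname{avg}_ir_i$. Suppose $|r_i|\le R$ and $\operatorname{avg}_ir_ir_i^\top\preceq\Lambda I$. Estimating $\bar r$ to unit accuracy can take $R^2$ vectors. Algorithm 1 samples the Gaussian from $\tilde O(R+\Lambda)$ of them.

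The idea of hiding gradient noise in the injected noise appears in [17, 18]. The auxiliary variables below are those of Poisson minibatching [16].

A *batch of rate $\lambda$* is a list of $\mathrm{Poisson}(\lambda)$ independent uniform indices. Fix a $C^2$ function $\psi$ with $\psi(u)=u$ for $|u|\le1/4$, $|\psi|\le1/2$, $0\le\psi'\le1$ and $|\psi''|\le4$.

**Algorithm 1:** Absorb$((r_i),\lambda)$

1. Draw a batch of rate $\lambda$, and let $m$ be $1/\lambda$ times the sum of its vectors $r_i$. Define $w_i(z)=\lambda\psi(\langle r_i,z-m\rangle/\lambda)$.
2. Draw $z\sim\mathcal N(0,I)$.
3. Repeat $\ell$ times:
   - Draw a batch of rate $2\lambda$. Keep each entry $i$ with probability $(\lambda+w_i(z))/(2\lambda)$, obtaining a multiset $S$.
   - Redraw $z$ from the density proportional to $e^{-|z|^2/2}\prod_{i\in S}(\lambda+w_i(z))$.
4. **Output:** $z$.

Only the vectors in the batches are evaluated. Their expected number is $(2\ell+1)\lambda$, which may be less than one.

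### 3.2 Aligning stale gradients

Algorithm 1 gains nothing when $\Lambda$ is of order $R^2$. This happens already for $f_i(\theta)=(\frac34\pm\frac14)|\theta|^2$, where all the noise points along $\theta$.

Let $g_i$ be the current vectors, and let $\tilde g_i$ be their values at a snapshot where $\operatorname{avg}_i\tilde g_i$ is known. Suppose all have norm at most $R$. SVRG subtracts $\tilde g_i$ from $g_i$. We first apply a linear map, chosen as in a Procrustes problem [20].

Draw $b=\lceil R\rceil$ independent uniform indices, and let $G,\tilde G$ be the $d\times b$ matrices of the corresponding $g_i,\tilde g_i$. Take polar decompositions, with partial isometries $V,\tilde V$, and set
$$G=V(G^\top G)^{1/2},\qquad \tilde G=\tilde V(\tilde G^\top\tilde G)^{1/2},\qquad A=V\tilde V^\top. \tag{2}$$
The control variate $A\tilde g_i$ has the known average $A\operatorname{avg}_i\tilde g_i$. In our application the residuals $g_i-A\tilde g_i$ will satisfy $\Lambda=\tilde O(R)$.

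### 3.3 Align-LD

To produce $M$ samples with error $\varepsilon$, fix a large absolute constant $K$ and put
$$J=\lceil K\log(d\kappa M/\varepsilon)\rceil,\qquad \ell=\lceil K^2\log(Nd\kappa M/\varepsilon)\rceil,\qquad \sigma^2=\tfrac2{J+1}. \tag{3}$$
For levels $j=0,\dots,J$, put
$$\tau_j=2^{-j}\kappa^{-2},\qquad R_j=K\ell\,2^{-j}\sqrt d,\qquad \lambda_j=K\ell^2R_j,\qquad \lambda_j^0=250\ell(\sqrt\kappa R_j+\kappa R_j^2).$$
Let $h=\tau_J$. Let $T_0$ be the least multiple of $\tau_0$ that is at least $\ell$, and let $T=(M+1)T_0$.

We simulate the full-gradient Euler scheme $Y$ with step $h$. Write $t_j=\tau_j\lfloor t/\tau_j\rfloor$. As in nested variance reduction [19], its gradient telescopes:
$$\nabla U(Y_{t_J})=\nabla U(\theta_0)+[\nabla U(Y_{t_0})-\nabla U(\theta_0)]+\sum_{j=1}^J[\nabla U(Y_{t_j})-\nabla U(Y_{t_{j-1}})]. \tag{4}$$

A *block* of level $j$ is an interval $[a,a+\tau_j)$ with $a$ a multiple of $\tau_j$. The level-$j$ bracket in (4) is constant on it. The block is *active* if $j=0$ or $a/\tau_j$ is odd; otherwise the bracket vanishes. For an active block define
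$$g_i=\frac{\sqrt{\tau_j}}\sigma\big(\nabla f_i(\theta')-\nabla f_i(Y_a)\big),\qquad \theta'=\begin{cases}\theta_0&j=0,\\ Y_{a-\tau_j}&j\ge1.\end{cases} \tag{5}$$
The snapshot vectors $\tilde g_i$ of level $j$ are the vectors (5) of its first active block with $a\ge T_0$. Each level gets its own share $\sigma^2$ of the injected variance.

**Algorithm 2:** Align-LD

1. Compute $\nabla U(\theta_0)$. Draw $Y_0\sim\mathcal N(\theta_0,I/(2\kappa))$, and set $Z^j_0=0$ for all $j$.
2. For $a=0,h,\dots,T-h$:
   - If $a=T_0+\tau_0$, compute $\nabla U$ at $Y_{T_0},Y_{T_0+\tau_1},\dots,Y_{T_0+\tau_J}$. This gives $\operatorname{avg}_i\tilde g_i$ for every level.
   - For each level $j$ with a block starting at $a$, generate $z$ as follows.
     - If the block is inactive, draw $z\sim\mathcal N(0,I)$.
     - If it is active and $a<T_0+\tau_0$, set $z=\text{Absorb}((g_i),\lambda_j^0)$.
     - Otherwise compute $A$ from (2) with $R=R_j$ if $R_j>1$, and take $A=0$ if not. Set $z=A\operatorname{avg}_i\tilde g_i+\text{Absorb}((g_i-A\tilde g_i),\lambda_j)$.
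   - Extend each such $Z^j$ across its block by a Brownian bridge with variance parameter $\sigma^2$ and total increment $\sigma\sqrt{\tau_j}\,z$.
   - Set $Y_{a+h}=Y_0-(a+h)\nabla U(\theta_0)+\sum_jZ^j_{a+h}$.
3. **Output:** $Y_{2T_0},Y_{3T_0},\dots,Y_{(M+1)T_0}$.

The algorithm computes $J+2$ full gradients and never refreshes them. Like SVRG-LD, it recomputes stale gradients on demand and stores no per-datum table.

## 4 Analysis

We use the following assumptions, with a known $\kappa\ge2$.

**[A1]** Each $f_i$ is $C^2$, with $\|\nabla^2f_i\|\le\kappa$.

**[A2]** The posterior satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|\rho)\le\frac12\mathbb E_\nu|\nabla\log(\nu/\rho)|^2$ for all $\nu$.

**[A3]** We are given $\theta_0$ with $\mathbb E_\rho|\theta-\theta_0|^2\le4d$.

No convexity or bounded gradients are required. If $U$ is $1$-strongly convex, then [A2] holds, and any point within $\sqrt d$ of the mode satisfies [A3]. The two theorems below are proved in the appendix.

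**Theorem 2.** *Assume [A1]–[A3]. Let $M\ge1$, $\varepsilon\in(0,1/2]$ and $\ell_0=\log(Nd\kappa M/\varepsilon)$. Run Align-LD, stopping it if it exceeds*
$$C\big(N\ell_0+\kappa^3d\,\ell_0^5+M\kappa^2\sqrt d\,\ell_0^6\big)$$
*single-datum gradient evaluations. The joint law of its $M$ outputs is within $\varepsilon$ of $\rho^{\otimes M}$ in total variation.*

**Theorem 3.** *Let $\kappa\ge2$, $N,Q\ge1$ and $d\ge C\log^{24}(2Qd)$. Consider the instances satisfying [A1]–[A3] with $\theta_0=0$ and $I\preceq\nabla^2U\preceq2I$. On this class, every sampler with budget $Q$ has*
$$\mathcal E\ \ge\ \frac{c}{\log^{24}(2Qd)}\cdot\frac{\min\{Q,\ N,\ \kappa\sqrt d+\kappa^2\}}{Q}.$$
*For $\kappa=2$, this remains true if every term satisfies $I\preceq\nabla^2f_i\preceq2I$.*

Theorem 2 with $\varepsilon=1/M$ and equal weights gives $\mathcal E\le5/M$. Taking $M$ as large as the budget allows, we obtain the minimax rate.

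**Corollary 4.** *Fix $\kappa\ge2$ and write $\ell_1=\log(2Qd)$. Suppose $N\ge\sqrt d$, $d\ge C\ell_1^{24}$ and $Q\ge C_\kappa(N+d)\ell_1^6$, where $C_\kappa$ depends only on $\kappa$. The least error $\mathcal E^*$ attainable with budget $Q$ under [A1]–[A3] satisfies*
$$c\,\ell_1^{-24}\,\frac{\sqrt d}Q\ \le\ \mathcal E^*\ \le\ C_\kappa\,\ell_1^6\,\frac{\sqrt d}Q .$$

Theorem 2 improves the per-sample cost $\kappa^2d$ discussed after Theorem 1 by a factor $\sqrt d$. By Theorem 3, neither exponent in $\kappa^2d^{1/2}$ can be lowered, even with a larger polynomial setup cost. To see this, take $\kappa=2$ for the exponent of $d$, and take $d$ polylogarithmic for the exponent of $\kappa$.

The results also bear on the choice between memory and computation raised in [1]. Theorem 3 permits unlimited memory, while Align-LD keeps no table. In the setting of Corollary 4, a SAGA-type table can therefore improve the worst-case error by logarithmic factors only.

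Finally, when $N\le\sqrt d$, Theorem 3 says that each effective sample costs a full pass over the data, up to logarithms.

## 5 Discussion and Future Work

For well-conditioned posteriors in the regime of Corollary 4, an effective sample costs about $\sqrt d$ single-datum gradients. The gap between $\kappa\sqrt d+\kappa^2$ and $\kappa^2\sqrt d$ remains open. It matters for regression models, where the smoothness of a single term, and hence $\kappa$, can grow with $d$.

Our results concern oracle complexity. Align-LD uses a fine time grid and exact draws from explicit densities. We have not optimized this arithmetic and report no experiments. The control variate (2) is simple to add to existing stochastic gradient samplers, and testing it there is a natural next step.

The lower bound uses test functions that depend on the instance. It does not cover signed weights, or estimators designed for one known test function.

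## References

[1] A. Dubey, S. J. Reddi, B. Póczos, A. J. Smola, E. P. Xing, S. A. Williamson. Variance reduction in stochastic gradient Langevin dynamics. NeurIPS, 2016.

[2] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.

[3] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[4] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[5] N. Chatterji, N. Flammarion, Y.-A. Ma, P. Bartlett, M. Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. ICML, 2018.

[6] Y. Kinoshita, T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. NeurIPS, 2022.

[7] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

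[8] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[9] J. Baker, P. Fearnhead, E. Fox, C. Nemeth. Control variates for stochastic gradient MCMC. Statistics and Computing, 2019.

[10] J. Bierkens, P. Fearnhead, G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. Annals of Statistics, 2019.

[11] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. ICML, 2019.

[12] T. Nagapetyan et al. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692, 2017.

[13] J. Johndrow, N. Pillai, A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.

[14] N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. Bernoulli, 2022.

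[15] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[16] R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. NeurIPS, 2019.

[17] S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. ICML, 2012.

[18] A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. COLT, 2023.

[19] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[20] P. Schönemann. A generalized solution of the orthogonal Procrustes problem. Psychometrika, 1966.

[21] A. Crisanti, H.-J. Sommers. The spherical p-spin interaction spin glass model: the statics. Zeitschrift für Physik B, 1992.

[22] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

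[23] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[24] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[25] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

Appendix A proves the lower bound and Appendix B the upper bound. The standard facts they use are stated in Appendix C.

## A Proof of Theorem 3

We perturb a Gaussian by independent spherical $p$-spin fields [21], one for each group of data points. The posterior favors low values of every field. An accurate output must be spread over many distant regions, and a field that is rarely queried is unknown in most of them.

Put $\delta=(2Qd)^{-10}$, $r=\lceil C_1\log(2Qd)\rceil$ and $p=r^2$, with $C_1$ a large constant. The hypothesis on $d$ lets us assume that $d$ is large. We extend the sampler arbitrarily, with the same budget, to inputs outside the class.

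### A.1 The instances

Let $u(\theta)=(\theta,\sqrt d)$ and define the unit vector
$$e(\theta)=2^{-1/2}\big(1,\ u(\theta)/|u(\theta)|\big)\in\mathbb R^{d+2}.$$
Its first and second derivatives in a unit direction have norms at most $1/\sqrt d$ and $C/d$. The kernel $k(\theta,\theta')=\langle e(\theta),e(\theta')\rangle$ takes values in $[0,1]$. Put $\Phi=e^{\otimes r}$ and $\Psi=\Phi^{\otimes r}=e^{\otimes p}$.

For an integer $n\le\min\{N,Q\}$, let $G_1,\dots,G_n$ be independent order-$p$ tensors with independent standard Gaussian entries. Set
$$H_s=\langle G_s,\Psi\rangle,\qquad \bar G=n^{-1/2}\textstyle\sum_sG_s,\qquad \bar H=\langle\bar G,\Psi\rangle .$$

The supremum of a $p$-linear form over unit vectors is at most twice its maximum modulus over a product of $1/(2p)$-nets. This product can be chosen with at most $(5p)^{p(d+2)}$ points. By a union bound, the supremum for a standard Gaussian tensor is at most $Cp\sqrt d$, except with probability $e^{-pd}$.

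Let $\Omega$ be the event that this bound holds for $G_1,\dots,G_n$ and $\bar G$. Then $\mathbb P(\Omega^c)\le(n+1)e^{-pd}\le\delta$. On $\Omega$, the chain rule shows that each $H\in\{H_1,\dots,H_n,\bar H\}$ satisfies, everywhere,
$$|H|\le B\sqrt d,\qquad|\nabla H|\le B,\qquad\|\nabla^2H\|\le B/\sqrt d,\qquad B:=C_2p^3. \tag{6}$$
The hypothesis on $d$ gives $d\ge16B^4$.

Form $n$ disjoint groups of $\lfloor N/n\rfloor$ indices. For $i$ in group $s$, put
$$f_i=\tfrac34|\theta|^2+\frac{N\beta}{\lfloor N/n\rfloor}H_s,$$
and put $f_i=\frac34|\theta|^2$ for leftover indices. Then $U=\frac34|\theta|^2+\beta\sqrt n\,\bar H$. We will choose $n$ and $\beta>0$ so that
$$2n\beta B\le\kappa\sqrt d/4,\qquad \beta\sqrt n\,B\le\sqrt d/2. \tag{7}$$

On $\Omega$, these conditions give $\|\nabla^2f_i-\frac32I\|\le\kappa/4$, $I\preceq\nabla^2U\preceq2I$ and $|\nabla U(0)|\le\sqrt d/2$. The mode $\theta^*$ thus has norm at most $\sqrt d/2$. Integration by parts gives
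$$\mathbb E_\rho|\theta-\theta^*|^2\le\mathbb E_\rho\langle\nabla U,\theta-\theta^*\rangle=d,$$
so [A3] holds. The instance therefore belongs to the class in the theorem, and to the smaller class when $\kappa=2$.

### A.2 An accurate output is spread out

Let $\Gamma=\iint k^{2r}\,d\hat\mu\,d\hat\mu$. Expectations below include the randomness of the tensors.

**Lemma 1.** *On $\Omega$ we have $\iint k^p\,d\rho\,d\rho\le\delta$. Moreover, $\mathbb E\Gamma\le28r\mathcal E+3\delta$.*

*Proof.* Put $k_1(\theta,\theta')=\exp(-r|e(\theta)-e(\theta')|^2)=\exp(-2r(1-k))$. Then $k^p\le k^{2r}\le k_1$.

Fix an instance in $\Omega$, and draw $\theta,\theta'$ independently from $\rho$. By Lemma 5, each has norm at most $3\sqrt d$ except with probability $e^{-d/2}$. Since $\nabla^2U\preceq2I$, the density of $\rho$ is at most $\pi^{-d/2}$. A ball of radius $\sqrt d/5$ has volume at most $(2\pi e/25)^{d/2}$, so $|\theta-\theta'|\ge\sqrt d/5$ except with probability $e^{-d/2}$.

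On the ball of radius $3\sqrt d$, the last coordinate of $u/|u|$ is at least $1/\sqrt{10}$, so the inverse of $e(\cdot)$ is $C\sqrt d$-Lipschitz there. Hence
$$\iint k_1\,d\rho\,d\rho\le e^{-cr}+3e^{-d/2}\le\delta .$$

Next let $\omega\sim\mathcal N(0,2rI_{d+2})$. For every probability measure $\mu$,
$$\iint k_1\,d\mu\,d\mu=\mathbb E_\omega\big[\mu(\cos\langle\omega,e\rangle)^2+\mu(\sin\langle\omega,e\rangle)^2\big].$$
Both trigonometric functions become admissible test functions after division by $\max\{1,|\omega|/\sqrt d\}$. The square of this factor has mean at most $7r$. Using $\hat\mu(\phi)^2\le2\rho(\phi)^2+2(\hat\mu(\phi)-\rho(\phi))^2$, we get $\mathbb E[\Gamma\mid G_1,\dots,G_n]\le2\delta+28r\mathcal E$ on $\Omega$. Off $\Omega$, use $\Gamma\le1$. $\square$

### A.3 What the queries reveal

Let $\mathcal F$ be generated by the sampler's random seed and all its answers. Let $P_s$ project onto the span of $\Psi$ and its $d$ partial derivatives at the points where group $s$ was queried.

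Each query is determined by the seed and the earlier answers. It reveals the coordinates of one tensor in at most $d+1$ new orthonormal directions. By induction, these coordinates are conditionally standard Gaussian, and given $\mathcal F$, each $G_s-P_sG_s$ is standard Gaussian on the kernel of $P_s$.

It follows that $P_sG_s$ and $\sum_sP_sG_s$ are terminal values of martingales whose increments have second moment at most $d+1$. Thus
$$\mathbb E|P_sG_s|^2\le Q(d+1),\qquad \mathbb E\big|\textstyle\sum_sP_sG_s\big|^2\le Q(d+1). \tag{8}$$

### A.4 The case $\kappa\le\sqrt d$

Take $\beta=1$ and $n=\lfloor\min\{N,Q,\kappa\sqrt d/(8B^2)\}\rfloor\ge1$. Then (7) holds. Let $Q_s$ count the queries to group $s$, and fix $s$ with $\mathbb EQ_s\le Q/n$. We compare $\rho$ and $\hat\mu$ on the function $\sin H_s$.

*The posterior.* Let $\rho'$ be the posterior with $H_s$ removed from $U$. It is independent of $G_s$, and
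$$\rho(\sin H_s)=\frac{\rho'(e^{-H_s}\sin H_s)}{\rho'(e^{-H_s})}.$$
Each $H_s(\theta)$ is standard Gaussian. Given $\rho'$, the numerator therefore has mean $-\sin1$ and the denominator has mean $e^{1/2}$.

By Lemma 8, both variances are at most $C\,\mathbb E\iint k^pd\rho'd\rho'$. The first part of Lemma 1, applied to the other $n-1$ fields, bounds this by $2C\delta$. Since $e^{-1/2}\sin1>0.5$ and the ratio lies in $[-1,1]$, Chebyshev's inequality gives
$$\mathbb E\rho(\sin H_s)\le-0.4. \tag{9}$$

*The output.* Let $F$ be the span of $\Phi$ at the points where group $s$ was queried, and put $t(\theta)=|P_F\Phi(\theta)|^2$. The matrix $\int\Phi\Phi^\top d\hat\mu$ has Frobenius norm $\sqrt\Gamma$, and $P_F$ has Frobenius norm at most $\sqrt{Q_s}$. Hence
$$\hat\mu\{t>1/2\}\le2\hat\mu(t)\le2\sqrt{Q_s\Gamma}. \tag{10}$$

Decompose each of the $r$ factors of the tensor space as $F\oplus F^\perp$. By the product rule, the range of $P_s$ lies in the sum of the components with at most one factor $F^\perp$. Therefore
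$$|P_s\Psi(\theta)|^2\le t^r+rt^{r-1}(1-t)\le r2^{1-r}\qquad\text{when }t=t(\theta)\le1/2. \tag{11}$$

Given $\mathcal F$, the variable $H_s(\theta)$ is Gaussian with mean $\langle P_sG_s,P_s\Psi(\theta)\rangle$. Consequently
$$\big|\mathbb E[\sin H_s(\theta)\mid\mathcal F]\big|\le\min\{1,\ |P_sG_s|\,|P_s\Psi(\theta)|\}.$$
The measure $\hat\mu$ is $\mathcal F$-measurable, so (8), (10) and (11) give
$$|\mathbb E\hat\mu(\sin H_s)|\le2\sqrt{Q\,\mathbb E\Gamma/n}+\sqrt{Q(d+1)r2^{1-r}}. \tag{12}$$
The last term is at most $\delta$ by the choice of $r$.

*Comparison.* On $\Omega$, the function $B^{-1}\sin H_s$ is an admissible test function. The expectations in (9) and (12) thus differ by at most $B\sqrt{\mathcal E}+2\delta$. With Lemma 1 this yields
$$B\sqrt{\mathcal E}+11\sqrt{rQ\mathcal E/n}\ge0.3 .$$
So $\mathcal E\ge c\min\{B^{-2},n/(rQ)\}$. In this case $n\ge cB^{-2}\min\{N,Q,\kappa\sqrt d+\kappa^2\}$.

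### A.5 The case $\kappa>\sqrt d$

Take $n=\lfloor\min\{N,Q,\kappa^2/16\}\rfloor\ge1$ and $\beta=\sqrt d/(2B\sqrt n)$. Again (7) holds. We now compare $\rho$ and $\hat\mu$ on $\bar H$.

Gaussian integration by parts in $\bar G$, followed by Lemma 1, gives
$$\mathbb E\rho(\bar H)=-\beta\sqrt n\Big(1-\mathbb E\iint k^pd\rho\,d\rho\Big)\le-\frac{\sqrt d}{4B}.$$
For the output, $|\hat\mu(\Psi)|^2\le\Gamma$, so (8) gives
$$|\mathbb E\hat\mu(\bar H)|=n^{-1/2}\Big|\mathbb E\big\langle\textstyle\sum_sP_sG_s,\hat\mu(\Psi)\big\rangle\Big|\le\sqrt{2dQ\,\mathbb E\Gamma/n}.$$

On $\Omega$, the function $\bar H/(B\sqrt d)$ is admissible. Since $|\bar H|\le|\bar G|$, the event $\Omega^c$ contributes at most $2((d+2)^p(n+1)e^{-pd})^{1/2}\le\delta$ to the difference of the two expectations. That difference is therefore at most $B\sqrt{d\mathcal E}+\delta$. Dividing by $\sqrt d$ and using Lemma 1,
$$B\sqrt{\mathcal E}+8\sqrt{rQ\mathcal E/n}\ge\frac1{5B}.$$
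So $\mathcal E\ge c\min\{B^{-4},n/(rB^2Q)\}$. In this case $n\ge c\min\{N,Q,\kappa\sqrt d+\kappa^2\}$.

In both cases $r\le B^2$ and $B^4\le C\log^{24}(2Qd)$, which proves Theorem 3. $\square$

## B Proof of Theorem 2

We analyze the two subroutines, show that their hypotheses hold along the diffusion, and then couple the algorithm to the diffusion. Until the final count of evaluations, constants $C$ do not depend on $K$.

### B.1 Algorithm 1

**Lemma 2.** *Suppose $|r_i|\le R$, $\operatorname{avg}_ir_ir_i^\top\preceq\Lambda I$ and $\lambda\ge250\ell(R+\Lambda)$. The output of Algorithm 1 is within $CNd(1+\lambda)e^{-\ell/4}$ of $\mathcal N(\bar r,I)$ in total variation.*

*Proof. Centering.* Fix $i$ and put $a_k=\langle r_i,r_k\rangle/\lambda$. Then $|a_k|\le R/\ell$ and $\lambda\operatorname{avg}_ka_k^2\le R^2/\ell$. For $t=\pm\ell/R$,
$$\mathbb Ee^{t\langle r_i,m-\bar r\rangle}=\exp\big(\lambda\operatorname{avg}_k(e^{ta_k}-1-ta_k)\big)\le e^\ell .$$
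Hence $\max_i|\langle r_i,m-\bar r\rangle|\le2R$, except with probability $2Ne^{-\ell}$. Fix such an $m$.

*The stationary law.* Let $\nu\propto\exp(-|z|^2/2+\operatorname{avg}_iw_i(z))$. The Hessian of $\operatorname{avg}_iw_i$ has norm at most $4\Lambda/\lambda\le1/2$. By Lemma 5, for every law $\eta$,
$$\mathrm{KL}(\eta\|\nu)\le\mathbb E_\eta|\nabla\log(\eta/\nu)|^2. \tag{13}$$
In particular, the initial law has $\mathrm{KL}(\mathcal N(0,I)\|\nu)\le R^2$.

For $\eta=\mathcal N(\bar r,I)$, the gradient in (13) is $\operatorname{avg}_i(r_i-\nabla w_i)$. It has norm at most $R$, and vanishes unless $|\langle r_i,z-\bar r\rangle|>\lambda/4-2R$ for some $i$. Therefore
$$\mathrm{KL}(\mathcal N(\bar r,I)\|\nu)\le2NR^2e^{-\ell}. \tag{14}$$

Define a reference law $\mathbb P$ as follows. Draw $z\sim\nu$ and an independent batch $\mathcal B$ of rate $2\lambda$. Give each entry $i$ an independent sign $s=\pm1$, with probabilities $(\lambda+sw_i(z))/(2\lambda)$. Let $S$ and $S'$ be the positive and negative entries.

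Given $z$, the multisets $S,S'$ are independent Poisson processes with intensities $(\lambda\pm w_i(z))/N$. The probability of $S$ contains the factor $\exp(-\operatorname{avg}_iw_i(z))$, which cancels the corresponding factor of $\nu$. So the law of $z$ given $S$ is the one used in step 3, and that step is a Gibbs sweep for $(z,S)$.

*One sweep.* Let $\eta$ and $\eta^+$ be the laws of $z$ before and after a sweep. Let $q(S)$ be the density of that sweep's $S$ with respect to its law under $\mathbb P$, and set $d\mathbb P'=q(S)\,d\mathbb P$. Under $\mathbb P'$ the variable $z$ has law $\eta^+$. By data processing, $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\mathrm{KL}(\eta\|\nu)$.

We have $(\eta^+/\nu)(z)=\mathbb E[q(S)\mid z]$. Since $q\le e^\lambda3^{|S|}$, we may differentiate the probabilities of the signs under the expectation. This gives
$$\nabla\log\frac{\eta^+}\nu(z)=\mathbb E'[\xi\mid z],\qquad \xi=\sum_{(i,s)}\frac{s\,\nabla w_i(z)}{\lambda+sw_i(z)},$$
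where the sum runs over the signed entries of $\mathcal B$.

Call $\mathcal B$ *regular* if $\|\sum_{i\in\mathcal B}r_ir_i^\top\|\le\lambda^2/16$. Under $\mathbb P$, given $(z,\mathcal B)$, the coefficients $s/(\lambda+sw_i)$ are independent, centered and bounded by $2/\lambda$. For regular $\mathcal B$, Hoeffding's lemma makes every unit projection of $\xi$ sub-Gaussian with variance proxy $1/4$. By Lemma 7,
$$|\mathbb E'[\xi\mid z,\mathcal B]|^2\le\tfrac12\mathrm{KL}\big(\mathbb P'(\cdot\mid z,\mathcal B)\,\|\,\mathbb P(\cdot\mid z,\mathcal B)\big).$$
For any batch, $|\xi|\le|\mathcal B|$. Now (13), Jensen's inequality and the chain rule for KL divergence give
$$\mathrm{KL}(\eta^+\|\nu)\le\tfrac12\mathrm{KL}(\eta\|\nu)+\mathbb E'\big[|\mathcal B|^2\mathbf 1\{\mathcal B\text{ irregular}\}\big]. \tag{15}$$

Under $\mathbb P'$, we can generate $S$ and $z$ by the sweep, and then $S'$ by thinning a second, independent batch of rate $2\lambda$. Thus $\mathcal B$ is contained in a batch of rate $4\lambda$, and irregularity is preserved by adding entries.

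The multiplicities $n_i$ in this larger batch are independent, and
$$\log\mathbb Ee^{n_ir_ir_i^\top/R^2}=\tfrac{4\lambda}N\big(e^{r_ir_i^\top/R^2}-I\big)\preceq\tfrac{7\lambda}{NR^2}r_ir_i^\top.$$
By Lemma 6, the larger batch is irregular with probability at most $d\exp((7\lambda\Lambda-\lambda^2/16)/R^2)\le de^{-\ell}$. By Cauchy–Schwarz, the last term of (15) is at most $C(1+\lambda)^2\sqrt d\,e^{-\ell/2}$.

Iterate (15) $\ell$ times from the initial bound $R^2$. Combining the result with (14) by Pinsker's inequality proves the lemma. $\square$

### B.2 Alignment

**Lemma 3.** *Suppose $|g_i|,|\tilde g_i|\le R$ and $|\langle g_i,g_k\rangle-\langle\tilde g_i,\tilde g_k\rangle|\le\Delta$ for all $i,k$. Let $A$ be given by (2) and put $r_i=g_i-A\tilde g_i$. Then $|r_i|\le2R$, and with probability at least $1-2de^{-\ell}$,*
$$\operatorname{avg}_ir_ir_i^\top\preceq(2\Delta+8\ell R)I .$$

*Proof.* The first claim follows from $\|A\|\le1$. Next,
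$$G-A\tilde G=V\big((G^\top G)^{1/2}-(\tilde G^\top\tilde G)^{1/2}\big).$$
By Lemma 9,
$$\|G-A\tilde G\|^2\le\|G^\top G-\tilde G^\top\tilde G\|\le b\Delta. \tag{16}$$

It remains to pass from the sampled indices to all indices. Stack $v_i=(g_i,\tilde g_i)\in\mathbb R^{2d}$. Let $\Sigma=\operatorname{avg}_iv_iv_i^\top$, and let $\hat\Sigma$ be the same average over the $b$ sampled indices. Since $e^{-x}\le1-x/2$ on $[0,1]$, a uniform index satisfies
$$\log\mathbb Ee^{-v_iv_i^\top/(2R^2)}\preceq-\Sigma/(4R^2).$$
Apply Lemma 6 to the $b$ matrices $-v_iv_i^\top/(2R^2)$ and the constant matrix $b\Sigma/(4R^2)$. With probability at least $1-2de^{-\ell}$,
$$\Sigma\preceq2\hat\Sigma+(4R^2\ell/b)I.$$
Multiply on the left by $D=[I,\,-A]$ and on the right by $D^\top$. We have $D\hat\Sigma D^\top\preceq\Delta I$ by (16), $DD^\top\preceq2I$, and $b\ge R$. The claim follows. $\square$

### B.3 Gradients along the diffusion

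Let $X$ solve (1) with $X_0\sim\nu_0=\mathcal N(\theta_0,I/(2\kappa))$. Define the vectors (5) with $X$ in place of $Y$.

**Lemma 4.** *There are deterministic numbers $\gamma^j_{ik}$ with the following property. For each active block of level $j$ starting at $a$, except with probability $CN^2\kappa d\,e^{-\ell}$:*

*(i) $\max_i|g_i|\le\sqrt\kappa R_j$;*

*(ii) if $a\ge T_0$, then $\max_i|g_i|\le R_j$ and $\max_{i,k}|\langle g_i,g_k\rangle-\gamma^j_{ik}|\le C\ell R_j$.*

*Proof. The initial law.* Normalize $U$ so that $\rho=e^{-U}$. Since $\mathbb E_\rho\nabla U=0$, [A1] and [A3] give $|\nabla U(\theta_0)|\le2\kappa\sqrt d$. Smoothness, integration by parts and the Gaussian maximum entropy bound give
$$U(\theta_0)\le\mathbb E_\rho\big[U+\langle\nabla U,\theta_0-\theta\rangle+\tfrac\kappa2|\theta-\theta_0|^2\big]\le\tfrac d2\log(8\pi e)-d+2\kappa d\le3\kappa d .$$
Hence $U(\theta)\le5\kappa d+\kappa|\theta-\theta_0|^2$, and $\nu_0\le e^{6\kappa d}\rho$. The law of every $X_t$ obeys the same bound. By Lemma 5 and Pinsker's inequality,
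$$\mathrm{TV}(\mathrm{law}(X_{T_0}),\rho)\le\sqrt{3\kappa d}\,e^{-\ell}. \tag{17}$$
For (ii) we may therefore assume that $X$ is stationary from time $T_0$.

*Norms.* By Lemma 5, $\rho\{|\theta-\theta_0|>2\sqrt d+x\}\le e^{-x^2/2}$. So, except with probability $e^{-\ell}$, the distance $|X_t-\theta_0|$ is at most $C\sqrt{\kappa d\ell}$ in general, and at most $C\sqrt{d\ell}$ in stationarity. The same tail bound gives $\mathbb E|X_t-\theta_0|^2\le C\kappa d$.

For $\tau\le\kappa^{-2}$, Grönwall's inequality and $\kappa\tau\le\sqrt\tau$ give
$$|X_{t+\tau}-X_t|\le C\sqrt\tau\big(|X_t-\theta_0|+\sqrt d\big)+C\sup_{u\le\tau}|W_{t+u}-W_t|. \tag{18}$$
The supremum is at most $\sqrt{2\tau d\ell}$, except with probability $4de^{-\ell}$. By [A1] and $1/\sigma\le\sqrt\ell$, we have $|g_i|\le2^{-j/2}\sqrt\ell\,|X_a-\theta'|$. Both norm bounds follow when $K$ is large.

*Inner products.* Start an Euler scheme from $\rho$ and run it for time $\tau\le\kappa^{-2}$. Its endpoint is an $e^{\kappa\tau}\sqrt{1+2\tau}$-Lipschitz function of its starting point and its standard Gaussian increments. The pair of endpoints is thus a $3$-Lipschitz function of a vector whose law satisfies the log-Sobolev inequality with constant one.

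Let the step tend to zero and apply Lemma 5. For a stationary pair $(X_t,X_{t+\tau})$, every bounded $1$-Lipschitz function lies within $C\sqrt\ell$ of its mean, except with probability $2e^{-\ell}$.

Let $\Pi$ be the projection onto the ball of radius $R_j$. Each $g_i$ is a $\sqrt{2\ell}$-Lipschitz function of $(X_{a-\tau_j},X_a)$, or of $X_a$ alone when $j=0$. So $\langle\Pi g_i,\Pi g_k\rangle$ is bounded and $C\sqrt\ell R_j$-Lipschitz. Its stationary mean $\gamma^j_{ik}$ does not depend on the block. Take a union bound over $i,k$, and note that $\Pi g_i=g_i$ when the norm bound holds. $\square$

### B.4 Completing the proof

*The ideal algorithm.* Replace $z$ in each active block by an exact draw from $\mathcal N(\operatorname{avg}_ig_i,I)$. A Brownian motion with constant drift, conditioned on its total increment, is a bridge whose law does not depend on the drift. Hence, on each block, $Z^j$ has drift equal to minus its bracket in (4), and noise equal to $\sigma$ times a fresh Brownian motion. The $J+1$ noises are independent and their variances sum to $2$. By (4), the ideal $Y$ is exactly the full-gradient Euler scheme with step $h$.

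By Girsanov's theorem and (18), the KL divergence of the diffusion from this scheme on $[0,T]$ is at most
$$\tfrac14\int_0^T\mathbb E|\nabla U(X_t)-\nabla U(X_{t_J})|^2dt\le C\kappa^3dTh. \tag{19}$$

*Coupling.* Suppose the conclusions of Lemma 4 hold for the path so far, including the current block. If $a<T_0+\tau_0$, Lemma 2 applies with $R=\sqrt\kappa R_j$ and $\Lambda=R^2$. For later blocks with $R_j\le1$, it applies with $R=\Lambda=R_j$.

For later blocks with $R_j>1$, both the current and the snapshot inner products are within $C\ell R_j$ of $\gamma^j_{ik}$. Lemma 3 then applies with $\Delta=2C\ell R_j$. It supplies the hypotheses of Lemma 2 for the rate $\lambda_j$, provided $K$ is large.

In every case the conditional law of $z$ is within $CNd(1+\lambda_{\max})e^{-\ell/4}$ of the ideal one, where $\lambda_{\max}$ is the largest rate used. Couple the real and ideal algorithms block by block, until they disagree or a conclusion of Lemma 4 fails on the ideal path. There are at most $2T/h$ blocks. By Lemma 4 and (19), the real path and the diffusion on the grid differ in total variation by at most
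$$C\sqrt{\kappa^3dTh}+C(T/h)N^2\kappa d(1+\lambda_{\max})e^{-\ell/4}. \tag{20}$$

*Independence of the outputs.* Let $\mathcal P_t$ be the transition kernel of (1), and put $q_x=\mathcal N(x-h\nabla U(x),2hI)$. For $x\sim\rho$, the argument for (19) gives $\mathbb E\,\mathrm{KL}(\mathcal P_h(x,\cdot)\|q_x)\le C\kappa^2dh^2$. By [A2],
$$\mathbb E\,\mathrm{KL}(q_x\|\rho)\le\frac d{2h}+\mathbb E\,q_x(|\nabla U|^2)\le\frac{Cd}h .$$
Lemma 5 now gives
$$\mathbb E_{x\sim\rho}\mathrm{TV}(\mathcal P_{T_0}(x,\cdot),\rho)\le C\kappa h\sqrt d+C\sqrt{d/h}\,e^{-\ell}. \tag{21}$$
By the Markov property, the distance from the law of $(X_{2T_0},\dots,X_{(M+1)T_0})$ to $\rho^{\otimes M}$ is at most (17) plus $M$ times (21).

Recall that $h=2^{-J}\kappa^{-2}$ and $T\le4M\ell$. In (3), $J$ grows linearly in $K$ and $\ell$ grows quadratically. For a large absolute $K$, this distance and (20) therefore sum to at most $\varepsilon/2$.

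*Counting evaluations.* Each vector $g_i$ or $\tilde g_i$ takes two gradient evaluations. An interval of length $\tau_0$ contains $2^j$ blocks of level $j$. Before time $T_0+\tau_0$, its expected cost is at most
$$C\sum_j2^j\ell\lambda_j^0\le C\kappa d\,\ell^4.$$
Afterwards, including alignment, its expected cost is at most
$$C\sum_j2^j(\ell\lambda_j+R_j)\le C\sqrt d\,\ell^5 .$$
There are $O(\kappa^2\ell)$ intervals of the first kind and $O(M\kappa^2\ell)$ of the second. The full gradients cost $(J+2)N$.

The only random part of this count is the total size of the batches. It is a Poisson variable whose mean is at least $\ell$ and does not depend on the $f_i$. It exceeds twice its mean with probability at most $e^{-\ell/3}\le\varepsilon/2$. This proves Theorem 2. $\square$

## C Other Lemmata

The following facts are standard.

**Lemma 5** [22, Chapter 5]. *Say that $\nu$ has log-Sobolev constant $\alpha$ if $\mathrm{KL}(\eta\|\nu)\le\frac1{2\alpha}\mathbb E_\eta|\nabla\log(\eta/\nu)|^2$ for all $\eta$. This holds if $\nu$ is $\alpha$-strongly log-concave, and it is preserved under products. It implies $\nu\{F>\nu(F)+x\}\le e^{-\alpha x^2/2}$ for $1$-Lipschitz $F$ and $x\ge0$. It also implies $\mathrm{KL}(\eta_t\|\nu)\le e^{-2\alpha t}\mathrm{KL}(\eta_0\|\nu)$ along the Langevin diffusion for $\nu$.*

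**Lemma 6** [23, Theorem 3.6]. *For independent random symmetric matrices $D_k$ with finite exponential moments,*
$$\mathbb P\Big\{\lambda_{\max}\big(\textstyle\sum_kD_k\big)\ge x\Big\}\le e^{-x}\operatorname{tr}\exp\big(\textstyle\sum_k\log\mathbb Ee^{D_k}\big),$$
*where $\lambda_{\max}(\cdot)$ here denotes the largest eigenvalue.*

**Lemma 7** [25, Lemma 4.18]. *If $\mathbb E_Pe^{t\zeta}\le e^{vt^2/2}$ for all real $t$, then $(\mathbb E_{P'}\zeta)^2\le2v\,\mathrm{KL}(P'\|P)$ for every law $P'$.*

**Lemma 8.** *If $\zeta,\zeta'$ are jointly Gaussian, each standard, with correlation $k\in[0,1]$, then $\operatorname{Cov}(F(\zeta),F(\zeta'))\le k\operatorname{Var}F(\zeta)$ for square-integrable $F$.*

*Proof.* If $F$ has orthonormal Hermite coefficients $a_n$, the covariance equals $\sum_{n\ge1}a_n^2k^n$. $\square$

**Lemma 9** [24, Theorem X.1.1]. *For positive semidefinite matrices $D,D'$, we have $\|D^{1/2}-D'^{1/2}\|^2\le\|D-D'\|$.*
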